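\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ind}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Consistency of the discretized drift estimator for the fractional Ornstein--Uhlenbeck process observed at stopping times: a transition in the Hurst index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Langevin equation driven by fractional Brownian motion with Hurst index $H\in(0,\frac12)$, and the discrete drift estimator that has the form of the Brownian maximum likelihood estimator. On fine uniform grids this estimator diverges when the drift is negative. We ask whether a non-anticipating choice of the observation times, with mesh tending to zero, can make it consistent. The answer is no for $H>H_*=0.3115\ldots$, where $\cos^2(\pi H_*)=H_*$, and yes for $H\le\frac14$. The reason is a change in the behaviour of the noise. For $H_*<H<\frac12$ its $p$-th variation diverges along all stopping-time partitions with vanishing mesh, for every $p<1/H$. For $H\le\frac14$, although the paths are rougher, stopping times can make the $p$-th variation vanish for any $p>1$, and can turn the quadratic variation into any continuous nondecreasing adapted process starting from zero.
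\end{abstract}

\section{Introduction}

Fix $H\in(0,\frac12)$ and let $B=\{B_t,\ t\in\R\}$ be a fractional Brownian motion, that is, a continuous centered Gaussian process with $B_0=0$ and $\E(B_t-B_s)^2=|t-s|^{2H}$. The fractional Ornstein--Uhlenbeck process \cite{CKM} is the solution of
\begin{equation}\label{langevin}
X_t=x_0+\theta\int_0^tX_s\,ds+B_t,\qquad t\ge0,
\end{equation}
where $\theta\in\R$ is unknown. Suppose that $X$ is recorded along a partition $\pi=\{0=\tau_0<\tau_1<\dots<\tau_N=T\}$ with mesh $|\pi|$. Discretizing the maximum likelihood estimator of the Brownian case gives
\begin{equation}\label{estimator}
\widehat\theta(\pi)=\frac{\sum_kX_{\tau_k}(X_{\tau_{k+1}}-X_{\tau_k})}{S(\pi)},
\qquad S(\pi)=\sum_kX_{\tau_k}^2(\tau_{k+1}-\tau_k),
\end{equation}
with $\widehat\theta(\pi)=0$ if $S(\pi)=0$.

Our aim is to find out whether an observer who chooses the times $\tau_k$, but cannot see the future, can make \eqref{estimator} consistent as $T\to\infty$ and $|\pi|\to0$.

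Several consistent estimators of $\theta$ are available for $H<\frac12$. Tudor and Viens \cite{TV} studied the maximum likelihood estimator. Put $I_T=\int_0^TX_t^2\,dt$. The statistics
\begin{equation}\label{known}
\theta_T^{+}=\frac{X_T^2-x_0^2}{2I_T},\qquad
\theta_T^{-}=-\left(\frac{I_T}{H\Gamma(2H)T}\right)^{-\frac1{2H}}
\end{equation}
go back to \cite{BESO} and \cite{HN}. Kukush, Mishura and Ralchenko \cite{KMR} proved that for every $H$ they are strongly consistent for $\theta>0$ and $\theta<0$, respectively; see also \cite{HNZ}. Their sum was used by Moers \cite{Moers}.

The estimator \eqref{estimator} was proposed for $H<\frac12$ by Kubilius, Mishura, Ralchenko and Seleznjev \cite{KMRS}, with $\tau_k=k/n$, $0\le k\le n^m$. They proved strong consistency for $\theta>0$, and stated consistency for $\theta<0$ and $m>\frac1{2H}$. It was later noted in \cite{KMR} that the estimator appears to fail for $\theta<0$. In fact it tends to $-\infty$ (Remark~\ref{rem:uniform}). To see why, write
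\[
V_p(X,\pi,t)=\sum_{k:\,\tau_{k+1}\le t}|X_{\tau_{k+1}}-X_{\tau_k}|^p,\qquad V_p(X,\pi)=V_p(X,\pi,T).
\]
Summation by parts gives
\begin{equation}\label{identity}
\widehat\theta(\pi)=\frac{X_T^2-x_0^2-V_2(X,\pi)}{2S(\pi)},
\end{equation}
and on a uniform grid with step $\delta$ the sum $V_2$ is of order $T\delta^{2H-1}$. The observer therefore has to keep the quadratic variation under control.

The dependence of such sums on the partition is a familiar issue in pathwise calculus \cite{Follmer}. Davis, Ob\l\'oj and Siorpaes \cite{DOS} showed that partitions which look into the future can give Brownian motion any prescribed quadratic variation, whereas stopping times always give $t$. For fractional Brownian motion, Das, \L ochowski, Matsuda and Perkowski \cite{DLMP} proved that the $(1/H)$-th variation has a positive finite limit along level-crossing partitions. Cont \cite{Cont} proved convergence uniformly over shifted uniform grids. Along all these partitions the quadratic variation is infinite for $H<\frac12$. We know of no earlier result on the least variation that arbitrary stopping times can achieve.

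Let $\F_t=\sigma(X_s,\ s\le t)=\sigma(B_s,\ 0\le s\le t)$. A \emph{sampling rule} on $[0,T]$ is a finite random partition whose points are stopping times of the canonical filtration of $C[0,T]$, evaluated on the observed path. Thus a rule does not depend on $\theta$. Since $X$ is an adapted functional of $B$, a rule applied to $X$ can also be regarded as a rule applied to $B$. We call a rule \emph{scheduled} if each $\tau_{k+1}$ is $\F_{\tau_k}$-measurable. Let $H_*=0.3115\ldots$ be the unique root of $\cos^2(\pi H)=H$ in $(0,\frac12)$. We prove the following.

\begin{itemize}
\item If $H_*<H<\frac12$ and $\theta<0$, then along all rules with mesh at most $\delta\to0$ the estimator tends to $-\infty$, at least at the rate $\delta^{2H-1}$ of the uniform grid. This range contains the values $0.45$--$0.49$ that motivated \cite{KMRS}. For scheduled rules the same holds for every $H<\frac12$.
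\item If $H\le\frac14$, there are rules with arbitrarily small mesh along which the estimator is strongly consistent for all $\theta\in\R$ simultaneously.
\end{itemize}
We do not settle the range $\frac14<H\le H_*$.

The idea is as follows. An observer can avoid a large increment by waiting until the path comes back near the last recorded value. The danger is that it does not come back in time. Working at time scale $r$, the observer runs this risk about $1/r$ times, so what matters is whether its probability is larger or smaller than $r$. The unconditional probability is $r^{1-H+o(1)}$ by Molchan's theorem \cite{Molchan}, which is always too large. However, the observer knows the past and can choose on which side of the path to wait. We show that this does not help enough for $H>H_*$, and that it does for $H\le\frac14$.

Section~\ref{sec:past} bounds the influence of the past of $B$ on its future. Section~\ref{sec:lower} gives lower bounds for the variation along arbitrary rules, and Section~\ref{sec:prescribe} constructs rules with prescribed variation. The two theorems on the estimator are proved in Section~\ref{sec:main}. An auxiliary persistence bound is postponed to Section~\ref{sec:aux}, and Section~\ref{sec:num} revisits the simulations of \cite{KMRS}. The letter $C$ stands for constants that may change from line to line.

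\section{Bounds for the influence of the past on the future of fractional Brownian motion}\label{sec:past}

Let $\G_s$ be the $\sigma$-field generated by the increments of $B$ on $(-\infty,s]$, so that $\F_s\subset\G_s$ for $s\ge0$. The Riemann--Liouville process is
\[
R_t=\sqrt{2H}\int_0^t(t-v)^{H-\frac12}\,dW_v,\qquad t\ge0,
\]
where $W$ is a Wiener process. It is $H$-self-similar, has nonnegative covariance, and $\E R_t^2=t^{2H}$. We use three known facts.

\begin{proposition}\label{facts}
\begin{itemize}
\item[$(i)$] There is $c_H>0$ such that for each $s\in\R$
\begin{equation}\label{mvn}
B_{s+u}-B_s=m_s(u)+c_HR^s_u,\qquad u\ge0,
\end{equation}
where $m_s$ is a continuous $\G_s$-measurable function and $R^s$ is a copy of $R$ independent of $\G_s$. The same holds if $s$ is a bounded nonnegative stopping time.
\item[$(ii)$] $\P\{\max_{[0,1]}B\le x\}=x^{(1-H)/H+o(1)}$ as $x\downarrow0$.
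\item[$(iii)$] Let $\xi,\xi'$ be jointly Gaussian vectors such that the correlation between any linear function of $\xi$ and any linear function of $\xi'$ is at most $\rho$. Let $q_1,q_2\in(0,1)$ and $(1-q_1)(1-q_2)\ge\rho^2$. Then for $D\in\sigma(\xi')$ and $E\in\sigma(\xi)$
\begin{equation}\label{reverse}
\P(D\cap E)\ge\P(D)^{1/q_1}\P(E)^{1/q_2}.
\end{equation}
\end{itemize}
\end{proposition}

Statement $(i)$ comes from the Mandelbrot--Van Ness representation \cite{MVN}, whose Wiener increments generate the filtration $(\G_s)$ (see \cite{Picard}), and from the strong Markov property of that Wiener process. Statement $(ii)$ is Molchan's theorem \cite{Molchan}. Statement $(iii)$ is Borell's reverse hypercontractive inequality \cite{Borell}; see \cite{CDP} for this form.

The next lemma bounds the angle between past and future by a phase argument in the spirit of Helson and Szeg\H o \cite{HS}.

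\begin{lemma}\label{angle}
Let $\xi=\sum_ja_jB_{u_j}$ and $\xi'=\sum_ka'_kB_{v_k}$ be finite sums with $\sum a_j=\sum a'_k=0$ and $u_j\le s\le v_k$. Then
$|\E\xi\xi'|\le\cos(\pi H)(\E\xi^2\,\E\xi'^2)^{1/2}$.
\end{lemma}

\begin{proof}
With $k_H=\Gamma(1-2H)/(2H)$ we have
\[
\int_0^\infty(1-e^{i\lambda t})\lambda^{-1-2H}\,d\lambda=k_H|t|^{2H}e^{-i\pi H\operatorname{sign}t}.
\]
Put $f(\lambda)=\sum a_je^{i\lambda u_j}$ and $g(\lambda)=\sum a'_ke^{i\lambda v_k}$. Since the coefficients sum to zero, the scalar product in $L^2((0,\infty),\lambda^{-1-2H}d\lambda)$ is
\[
\langle g,f\rangle=-k_H\sum_{j,k}a_ja'_k|v_k-u_j|^{2H}e^{-i\pi H\operatorname{sign}(v_k-u_j)}
=2k_He^{-i\pi H}\,\E\xi\xi'.
\]
The same computation, after taking real parts, gives $\langle f,f\rangle=2k_H\cos(\pi H)\E\xi^2$ and $\langle g,g\rangle=2k_H\cos(\pi H)\E\xi'^2$. It remains to apply the Cauchy--Schwarz inequality.
\end{proof}

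For $\ell>0$ and $K\ge1$ introduce the events
\begin{equation}\label{Dpm}
D_s^{\pm}=\bigl\{\pm(B_t-B_s)\ge-K^{-\gamma}\ell^H\ \text{ for all }t\in[s,s+K\ell]\bigr\}.
\end{equation}

\begin{lemma}\label{escape}
Let $H_*<H<\frac12$. There exist $\gamma>0$ and $K_0\ge1$, depending only on $H$, such that for all $s$, $\ell>0$, $K\ge K_0$, $E\in\G_s$ and either sign,
\[
\P(E)\le K^{-\gamma}+K^{1-\gamma}\,\P(E\cap D_s^\pm).
\]
\end{lemma}

\begin{proof}
The condition $H>H_*$ means that $1-H<\sin^2(\pi H)$. Take $q_1$ strictly between these numbers, and define $q_2\in(0,1)$ by $(1-q_1)(1-q_2)=\cos^2(\pi H)$. Choose $\gamma>0$ so small that
\begin{equation}\label{gamma}
\frac{(1-H)(1+\gamma/H)}{q_1}+\frac{\gamma}{q_2}<1.
\end{equation}
By Lemma~\ref{angle}, inequality \eqref{reverse} holds when $E$ depends on finitely many increments before $s$ and $D$ on finitely many increments after $s$. By approximation it holds for $E\in\G_s$ and $D=D_s^\pm$. Self-similarity and Proposition~\ref{facts}$(ii)$ give
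\[
\P(D_s^\pm)=\P\Bigl\{\max_{[0,1]}B\le K^{-H-\gamma}\Bigr\}=K^{-(1-H)(1+\gamma/H)+o(1)}.
\]
There is nothing to prove if $\P(E)\le K^{-\gamma}$. Otherwise
\[
\P(E\cap D_s^\pm)\ge\P(E)\,K^{-\gamma(1/q_2-1)}\,\P(D_s^\pm)^{1/q_1}\ge K^{\gamma-1}\P(E)
\]
for all large $K$, by \eqref{gamma}.
\end{proof}

\section{Lower bounds for the variation along sampling rules}\label{sec:lower}

We now show that for $H>H_*$ no rule improves on the order of magnitude given by the uniform grid.

\begin{theorem}\label{rigid}
Let $H_*<H<\frac12$ and $0<p<1/H$. There exist $C,\kappa>0$, depending only on $H$ and $p$, such that for all $T,\delta,b>0$ and every sampling rule $\pi$ on $[0,T]$,
\[
\P\bigl\{|\pi|\le\delta,\ V_p(B,\pi)\le b\,T\delta^{pH-1}\bigr\}\le C\left(b+\frac\delta T\right)^{\kappa}.
\]
\end{theorem}

\begin{proof}
By self-similarity we may take $\delta=1$. Put $\varepsilon=b+1/T$. By enlarging $C$, we may assume that $\varepsilon$ is smaller than any given positive constant depending on $H$ and $p$. Call the intervals $[\tau_k,\tau_{k+1})$ \emph{gaps}, and let $g(s)$ be the last observation time not exceeding $s$.

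Fix $\ell\in(0,1]$ and $K\ge K_0$, and put $x=K^{-\gamma}\ell^H$. For $s\in\Lambda_\ell:=\{\ell,2\ell,\dots\}\cap[0,T)$ consider the $\G_s$-measurable events
\begin{align*}
E_{s,\ell}&=\{\ell\le s-g(s)<2\ell,\ V_p(B,\pi,s)\le bT\},\\
E_{s,\ell}^\pm&=E_{s,\ell}\cap\{\pm(B_s-B_{g(s)})\ge2x\}.
\end{align*}
On $E_{s,\ell}$ we have $g(s)=g(s-\ell)$. The variable $B_{g(s-\ell)}$ is $\G_{s-\ell}$-measurable, and by \eqref{mvn} the conditional law of $B_s$ given $\G_{s-\ell}$ is Gaussian with variance $c_H^2\ell^{2H}$. Hence
\[
\P\bigl(E_{s,\ell}\setminus(E_{s,\ell}^+\cup E_{s,\ell}^-)\bigr)\le\P\{|B_s-B_{g(s-\ell)}|<2x\}\le CK^{-\gamma}.
\]
Let $F_s$ be the disjoint union of $E_{s,\ell}^+\cap D_s^+$ and $E_{s,\ell}^-\cap D_s^-$, with $D_s^\pm$ from \eqref{Dpm}. Lemma~\ref{escape} yields
\begin{equation}\label{onepoint}
\P(E_{s,\ell})\le CK^{-\gamma}+K^{1-\gamma}\P(F_s).
\end{equation}

Next we count the points $s\in\Lambda_\ell$ for which $F_s$ occurs. They lie in different gaps, because $s-g(s)\in[\ell,2\ell)$. If $F_s$ occurs and $s\in[\tau_k,\tau_{k+1})$, then either $\tau_{k+1}>s+K\ell$ or $|B_{\tau_{k+1}}-B_{\tau_k}|\ge2x-x=x$. There are at most $T/(K\ell)$ gaps of the first kind. Each gap of the second kind adds at least $x^p$ to the running sum $V_p$, and begins while this sum is at most $bT$. Therefore, on every path,
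\[
\sum_{s\in\Lambda_\ell}\ind_{F_s}\le\frac{T}{K\ell}+\frac{bT}{x^p}+1.
\]
Since $\Lambda_\ell$ has at most $T/\ell$ points, summing \eqref{onepoint} gives
\[
\frac\ell T\sum_{s\in\Lambda_\ell}\P(E_{s,\ell})\le CK^{-\gamma}+K^{1+\gamma p}\,\varepsilon\ell^{1-pH}.
\]
The left-hand side does not depend on $K$. Take $K=(\varepsilon\ell^{1-pH})^{-1/(1+\gamma+\gamma p)}$, which exceeds $K_0$ for all $\ell\le1$ when $\varepsilon$ is small. With $\kappa=\gamma/(1+\gamma+\gamma p)$ we obtain
\begin{equation}\label{onescale}
\frac\ell T\sum_{s\in\Lambda_\ell}\P(E_{s,\ell})\le C\bigl(\varepsilon\ell^{1-pH}\bigr)^\kappa .
\end{equation}

Finally, suppose that $|\pi|\le1$ and $V_p(B,\pi)\le bT$. Each gap has length in $(2\ell_j,4\ell_j]$ for some $\ell_j=2^{-j}$, $j\ge2$, and then it contains a point $s\in\Lambda_{\ell_j}$ for which $E_{s,\ell_j}$ occurs. The lengths of the gaps add up to $T$, so
\[
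T\le\sum_{j\ge2}4\ell_j\sum_{s\in\Lambda_{\ell_j}}\ind_{E_{s,\ell_j}}.
\]
By Markov's inequality and \eqref{onescale}, the probability of this event is at most $C\varepsilon^\kappa\sum_j2^{-j\kappa(1-pH)}\le C\varepsilon^\kappa$.
\end{proof}

If each observation time is fixed at the moment of the previous one, no restriction on $H$ is needed.

\begin{lemma}\label{scheduled}
For every $H\in(0,\frac12)$ and every scheduled rule $\pi$ on $[0,T]$,
\[
\P\bigl\{|\pi|\le\delta,\ V_2(B,\pi)\le\tfrac1{16}c_H^2T\delta^{2H-1}\bigr\}\le4\delta/T.
\]
\end{lemma}

\begin{proof}
Put $\tau_k=T$ for $k>N$, and $L_k=(\tau_{k+1}-\tau_k)\ind_{\{\tau_{k+1}-\tau_k\le\delta\}}$. Let $J_k$ be the indicator of $\{|B_{\tau_{k+1}}-B_{\tau_k}|\ge\frac12c_HL_k^H\}$. By \eqref{mvn}, given $\G_{\tau_k}$ this increment is Gaussian with variance at least $c_H^2L_k^{2H}$. Hence $\E(J_k\mid\G_{\tau_k})\ge\frac12$. The sum of martingale differences $M=\sum_kL_k(J_k-\E(J_k\mid\G_{\tau_k}))$ satisfies $\E M^2\le\delta T/4$, so $\P\{M\le-T/4\}\le4\delta/T$. If $|\pi|\le\delta$ and $M>-T/4$, then $\sum L_kJ_k>T/4$. It remains to note that $V_2(B,\pi)\ge\frac14c_H^2\delta^{2H-1}\sum L_kJ_k$.
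\end{proof}

\section{How to prescribe the quadratic variation}\label{sec:prescribe}

Throughout this section $H\le\frac14$. This restriction enters only through the bound
\begin{equation}\label{RLbound}
\P\Bigl\{\max_{[0,1]}R\le x\Bigr\}\le Cx^{1.01/H},\qquad x>0,
\end{equation}
which is proved in Lemma~\ref{persistence}. We first deduce that the past always indicates a direction in which the path is very likely to make some progress.

\begin{lemma}\label{direction}
Let $0<h\le T$. There is $C=C(H,h,T)$ such that for all $s\in[h,T]$ and $x>0$ one can find an $\F_s$-measurable sign $\sigma_s\in\{-1,1\}$ with
\[
\P\Bigl\{\max_{t\in[s,s+h]}\sigma_s(B_t-B_s)\le x\Bigr\}\le Cx^{1.01/H}.
\]
\end{lemma}

\begin{proof}
We identify the conditional law given $\F_s$ by time inversion. If $\widetilde B$ is a two-sided fractional Brownian motion, comparison of covariances shows that $(t^{2H}\widetilde B_{-1/t})_{t>0}$ has the law of $(B_t)_{t>0}$. The statement concerns only this law, so we may assume that the two processes coincide.

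Apply \eqref{mvn} to $\widetilde B$ at time $-1/s$, and denote the corresponding objects by $\widetilde\G$, $m$ and $R$. The $\sigma$-field $\F_s$ is generated by $\widetilde\G$ and by $\widetilde B_{-1/s}=-m(1/s)-c_HR_{1/s}$, that is, by $\widetilde\G$ and $R_{1/s}$. Write
\[
R_u=R_u^\circ+\psi(u)R_{1/s},\qquad\psi(u)=\E(R_uR_{1/s})/\E R_{1/s}^2\ge0.
\]
The process $R^\circ$ is independent of $\F_s$. Thus, for $t\in[s,s+h]$,
\[
B_t-B_s=\mu(t)+Z_t,\qquad Z_t=c_Ht^{2H}R^\circ_{1/s-1/t},
\]
where $\mu$ is continuous and $\F_s$-measurable.

Let $\nu$ be the law of $Z$ on $C[s,s+h]$, and let $\mathcal K$ be the closed convex set $\{f:\max f\le x\}$. Since $\nu$ is symmetric,
\[
q_\pm:=\P\Bigl\{\max_{[s,s+h]}\pm(\mu+Z)\le x\Bigm|\F_s\Bigr\}=\nu(\mathcal K\mp\mu).
\]
Gaussian measures are log-concave, and $\frac12(\mathcal K-\mu)+\frac12(\mathcal K+\mu)=\mathcal K$. Hence $q_+q_-\le\nu(\mathcal K)^2$. Take $\sigma_s=1$ if $q_+\le q_-$, and $\sigma_s=-1$ otherwise. The probability in the statement is then $\E\min(q_+,q_-)\le\nu(\mathcal K)$.

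Put $u_0=h/(T(T+h))$ and $x'=x/(c_Hh^{2H})$. If $Z\in\mathcal K$, then $R^\circ\le x'$ on $[0,u_0]$. If in addition the independent event $\{R_{1/s}\le0\}$ occurs, then $R\le x'$ on $[0,u_0]$. So $\nu(\mathcal K)\le2\P\{\max_{[0,u_0]}R\le x'\}$, and the lemma follows from \eqref{RLbound} and self-similarity.
\end{proof}

Let $\P_\theta$ be the law of $X$ on $C[0,T]$. By the Girsanov theorem for fractional Brownian motion \cite{NO,TV}, $d\P_\theta/d\P_0=\exp(\theta U-\frac12\theta^2U')$ for two finite functionals $U,U'$ of the path that do not depend on $\theta$. By Scheff\'e's lemma this density is continuous in $\theta$ as an element of $L^1(\P_0)$. Consequently the densities with $|\theta|\le L$ are uniformly integrable, and
\begin{equation}\label{uac}
\P_0(E_j)\to0\quad\Longrightarrow\quad\sup_{|\theta|\le L}\P_\theta(E_j)\to0 .
\end{equation}

\begin{theorem}\label{flexible}
Let $H\le\frac14$ and $T,\delta,\varepsilon,L>0$.
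\begin{itemize}
\item[$(i)$] For any $p>1$ there is a sampling rule $\pi$ on $[0,T]$ such that $|\pi|\le\delta$ on every path and $\P_\theta\{V_p(X,\pi)>\varepsilon\}\le\varepsilon$ for all $|\theta|\le L$.
\item[$(ii)$] Let $A$ be a continuous nondecreasing adapted process on $C[0,T]$ with $A_0=0$. There is a sampling rule $\pi$ such that $|\pi|\le\delta$ on every path and
\[
\P_\theta\Bigl\{\sup_{t\le T}|V_2(X,\pi,t)-A_t|>\varepsilon\Bigr\}\le\varepsilon\qquad\text{for all }|\theta|\le L.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{uac} it is enough to treat $\theta=0$, when $X=x_0+B$. For $(i)$ we take $A\equiv0$ in what follows.

\emph{The rule.} Fix $\alpha\in(H/1.01,H)$. We use three small parameters $h\le\delta$, $r$ and $\eta$, such that $T/h$, $h/r$ and $h/\eta$ are integers. Put $x=r^\alpha$ and assume that $\eta\le x/2$. Divide $[h,T)$ into \emph{cells} $[s,s+r)$, and attach to each cell the sign $\sigma_s$ of Lemma~\ref{direction}, taken as a Borel function of the path on $[0,s]$.

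Set $\tau_0=0$ and $\tau_1=h$. If $\tau_k$ lies in the cell $[s,s+r)$, define $\tau_{k+1}$ as follows.
\begin{itemize}
\item If $V_2(X,\pi,\tau_k)<A_s$, make a \emph{clock step}: $\tau_{k+1}$ is the first multiple of $\eta$ greater than $\tau_k$.
\item Otherwise make a \emph{level step}:
\[
\tau_{k+1}=\inf\{t>\tau_k:\ X_t=X_{\tau_k}+\sigma_s\eta\}\wedge(\tau_k+h)\wedge T.
\]
\end{itemize}
These are stopping times, and $|\pi|\le h$. Every step ends at a multiple of $\eta$, or lasts for time $h$, or moves the path by $\eta$. So on every continuous path $T$ is reached after finitely many steps.

\emph{A good event.} Let $\omega$ be the modulus of continuity of $X$ on $[0,T]$. Consider the conditions
\begin{itemize}
\item[(a)] $\omega(r)\le x/2$;
\item[(b)] $\max_{t\in[s,s+h]}\sigma_s(X_t-X_s)>x$ for every cell with $s\le T-h$;
\item[(c)] on each interval $[jh,(j+1)h]\subset[0,T]$, the sum of the squared increments of $X$ along the multiples of $\eta$ exceeds $A_T$.
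\end{itemize}
Fix $h$ and let $r\to0$. The probability of (a) tends to one because $\alpha<H$. By Lemma~\ref{direction}, condition (b) fails with probability at most $C(T/r)r^{1.01\alpha/H}$, which tends to zero. The sums in (c), multiplied by $\eta^{1-2H}$, tend to $h$ in probability as $\eta\to0$, by self-similarity and the ergodic theorem. So the probability of (c) tends to one as $\eta\to0$. From now on assume (a)--(c).

\emph{Contribution of the level steps.} Consider a level step that starts in the cell $[s,s+r)$ with $s\le T-h$. Its target $y=X_{\tau_k}+\sigma_s\eta$ satisfies $\sigma_s(y-X_s)\le x/2+\eta\le x$. By (b) there is $t\le s+h$ with $\sigma_s(X_t-X_s)>x$, and by (a) this $t$ is greater than $\tau_k$. By continuity the target is hit before time $t\le\tau_k+h$. If $s>T-h$, then $\tau_k+h>T$. In both cases the step has increment exactly $\sigma_s\eta$, unless it ends at $T$.

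After one level step starts in a cell, all later steps starting in that cell are level steps, because $V_2$ does not decrease. Their starting values form an arithmetic progression with difference $\sigma_s\eta$. By (a) there are at most $x/(2\eta)+1\le x/\eta$ of them. Hence all level steps together contribute to $V_p$ at most
\[
\frac Tr\,x\,\eta^{p-1}+\omega(h)^p .
\]
If $A\equiv0$, there are no clock steps. Adding the first step, we get
\begin{equation}\label{Vp}
V_p(X,\pi)\le\frac Tr\,x\,\eta^{p-1}+2\omega(h)^p .
\end{equation}

\emph{Tracking of $A$.} We claim that for all $t\le T$
\begin{equation}\label{track}
A_{(t-3h)_+}\le V_2(X,\pi,t)\le A_t+\frac Tr\,x\,\eta+2\omega(h)^2 .
\end{equation}
For the upper bound, consider the last clock step completed by time $t$, or the first step if there is none. Before it the running sum is at most $A_t$, it adds at most $\omega(h)^2$, and the steps completed after it by time $t$ are level steps.

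For the lower bound, let $t\ge3h$ and $j=\lfloor t/h\rfloor-1$, and suppose that $V_2(X,\pi,t)<A_{t-3h}$. Since $A_{t-3h}\le A_{(j-1)h}$, every step starting in $[(j-1)h,t]$ is a clock step. The interval $[(j-1)h,jh]$ contains an observation time. Therefore the observation times in $[jh,(j+1)h]\subset[0,t]$ are exactly the multiples of $\eta$. Now (c) gives $V_2(X,\pi,t)>A_T$, a contradiction.

\emph{Choice of the parameters.} First take $h$ so small that $\omega(h)$ and $\sup_t(A_t-A_{(t-3h)_+})$ are small with high probability. Then take $r$ so that (a) and (b) have high probability. Finally take $\eta$ so that (c) has high probability and the terms containing $\eta$ in \eqref{Vp} and \eqref{track} are small. This proves both statements.
\end{proof}

Taking $\delta=\varepsilon=2^{-n}$ and $L=n$, and using the Borel--Cantelli lemma, we obtain the following.

\begin{corollary}
Let $H\le\frac14$ and let $A$ be as in Theorem~\ref{flexible}. There are sampling rules $\pi_n$ with $|\pi_n|\to0$ such that, for every $\theta$, almost surely $V_2(X,\pi_n,t)\to A_t$ uniformly on $[0,T]$.
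\end{corollary}

\begin{rem}
With $A_t=t$, F\"ollmer's theorem \cite{Follmer} shows that fractional Brownian motion with $H\le\frac14$ obeys the classical It\^o formula for all $C^2$ functions, the integral being a limit of left-point sums along stopping times. With $A\equiv0$ it obeys the ordinary chain rule.
\end{rem}

\begin{rem}
Let $p(H)$ be the infimum of those $p>0$ for which $V_p(B,\pi_n)\to0$ in probability along some rules on $[0,1]$ with vanishing mesh. H\"older continuity gives $p(H)\le1/H$. The inequality $V_p\ge|B_1|^p$ for $p\le1$ gives $p(H)\ge1$. By Theorems~\ref{rigid} and~\ref{flexible} both extremes occur:
\[
p(H)=1\quad\text{for }0<H\le\tfrac14,\qquad p(H)=1/H\quad\text{for }H_*<H<\tfrac12 .
\]
\end{rem}

\section{Main results on the estimator}\label{sec:main}

We use the following facts from \cite[Theorem 3.1, its proof, and Lemma 5.1]{KMR}. If $\theta<0$, then
\begin{equation}\label{ergodic}
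\sup_{t\ge0}\E X_t^2<\infty,\qquad I_T/T\to v_\theta:=H\Gamma(2H)|\theta|^{-2H}\quad\text{a.s.}
\end{equation}
If $\theta>0$, then almost surely $e^{-2\theta T}I_T$ has a positive finite limit and $X_T^2/(2I_T)\to\theta$.

\begin{theorem}\label{main1}
Let $\theta<0$, $T_n\to\infty$ and $\delta_n\to0$. Let $\pi_n$ be sampling rules on $[0,T_n]$ with $\P\{|\pi_n|\le\delta_n\}\to1$. Assume either that $H_*<H<\frac12$, or that $H\in(0,\frac12)$ and the rules are scheduled. Then
\[
\lim_{b\downarrow0}\ \liminf_{n\to\infty}\P\bigl\{\widehat\theta(\pi_n)\le-b\,\delta_n^{2H-1}\bigr\}=1 .
\]
In particular, $\widehat\theta(\pi_n)\to-\infty$ in probability.
\end{theorem}

\begin{proof}
We omit the index $n$ and work on the event $\{|\pi|\le\delta\}$. The triangle inequality in $L^2[0,T]$ gives
\[
\bigl|S(\pi)^{1/2}-I_T^{1/2}\bigr|^2\le\int_0^T\sup_{(t-\delta)_+\le u\le t}|X_t-X_u|^2\,dt .
\]
By \eqref{langevin}, self-similarity and \eqref{ergodic}, the right-hand side has expectation at most $CT\delta^{2H}$. Hence $S(\pi)/T\to v_\theta$ in probability. Also $(X_T^2-x_0^2)/T\to0$ in probability. Next, \eqref{langevin} and the Cauchy--Schwarz inequality on each gap give
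\[
\bigl|V_2(X,\pi)^{1/2}-V_2(B,\pi)^{1/2}\bigr|^2\le\theta^2\delta I_T ,
\]
and the right-hand side is $o(T\delta^{2H-1})$ almost surely. Substituting into \eqref{identity}, we get
\begin{equation}\label{reduction}
\delta^{1-2H}\widehat\theta(\pi)=-\frac{1+o_{\P}(1)}{2v_\theta}
\left(\sqrt{\frac{V_2(B,\pi)}{T\delta^{2H-1}}}+o_{\P}(1)\right)^2+o_{\P}(1).
\end{equation}
Since $\delta/T\to0$, the assertion follows from Theorem~\ref{rigid} with $p=2$ in the first case, and from Lemma~\ref{scheduled} in the second.
\end{proof}

\begin{rem}\label{rem:uniform}
The rate is sharp. On the grid $\tau_k=k/n$, $0\le k\le n^m$, the ratio under the square root in \eqref{reduction} tends to one in probability. So for $\theta<0$, every $H<\frac12$ and every $m>1$,
\[
n^{2H-1}\widehat\theta(\pi_n)\to-\frac{|\theta|^{2H}}{\Gamma(2H+1)}\qquad\text{in probability}.
\]
Thus Theorem 5.4 of \cite{KMRS} does not hold for $\theta<0$. The lower bounds for the variances in its proof discard cross terms that carry the negative factor $\theta$. Indeed, $\int_0^TX_t\,dt=(X_T-x_0-B_T)/\theta$ has variance of order $T^{2H}$ rather than $T^{2H+2}$. The theorem of \cite{KMRS} for $\theta>0$ is not affected.
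\end{rem}

\begin{theorem}\label{main2}
Let $H\le\frac14$ and $T_n\to\infty$, and let $\delta_n,\varepsilon_n$ be any positive numbers tending to zero.
\begin{itemize}
\item[$(i)$] For any real statistics $\vartheta_n$ of the path on $[0,T_n]$ there are sampling rules $\pi_n$ on $[0,T_n]$ with $|\pi_n|\le\delta_n$ such that, for every $\theta\in\R$, almost surely
\[
\bigl|\widehat\theta(\pi_n)-\min(\vartheta_n,\theta_{T_n}^+)\bigr|\le\varepsilon_n\qquad\text{for all large }n.
\]
\item[$(ii)$] There are sampling rules $\pi_n$ on $[0,T_n]$ with $|\pi_n|\le\delta_n$ such that $\widehat\theta(\pi_n)\to\theta$ almost surely for every $\theta\in\R$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Fix $n$, write $T=T_n$, and work first under $\P_0$. Put $Q=2I_T(\theta_T^+-\vartheta_n)_+$. The paths are continuous, so $\F_T$ is generated by $\bigcup_{t<T}\F_t$. Hence $Q$ is the limit in probability of finite nonnegative $\F_{t_j}$-measurable variables $Q_j$, with $t_j<T$. Apply Theorem~\ref{flexible}$(ii)$ to the processes $A_t=Q_j(t-t_j)_+/(T-t_j)$. This gives rules $\pi^{(j)}$ with mesh at most $\min(\delta_n,1/j)$ such that $V_2(X,\pi^{(j)})\to Q$ in probability. Moreover, the Riemann sums $S(\pi^{(j)})$ converge to $I_T$, which is positive almost surely. By \eqref{identity},
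\[
\widehat\theta(\pi^{(j)})\to\theta_T^+-(\theta_T^+-\vartheta_n)_+=\min(\vartheta_n,\theta_T^+)
\]
in $\P_0$-probability. By \eqref{uac} we can take $\pi_n=\pi^{(j)}$ with $j$ so large that the error exceeds $\varepsilon_n$ with $\P_\theta$-probability at most $2^{-n}$ for all $|\theta|\le n$. The Borel--Cantelli lemma gives $(i)$.

$(ii)$ Apply $(i)$ to Moers' statistic $\vartheta_n=\theta^+_{T_n}+\theta^-_{T_n}$, which is smaller than $\theta^+_{T_n}$. It remains to check that $\theta_T^++\theta_T^-\to\theta$ almost surely.

If $\theta>0$, the facts quoted above give $\theta_T^+\to\theta$ and $\theta_T^-\to0$. If $\theta\le0$, then $|X_T|\le|x_0|+2\max_{[0,T]}|B|=O(T^H\log^2T)$ almost surely \cite[Section 2]{KMRS}, so $X_T^2=o(T)$. For $\theta<0$ this and \eqref{ergodic} give $\theta_T^+\to0$ and $\theta_T^-\to\theta$. For $\theta=0$ it suffices to show that $I_T/T\to\infty$. In this case $\int_0^TX_t\,dt$ is Gaussian with standard deviation proportional to $T^{1+H}$, whence
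\[
\P\{I_T\le T^{1+H}\}\le\P\Bigl\{\Bigl|\int_0^TX_t\,dt\Bigr|\le T^{1+H/2}\Bigr\}\le CT^{-H/2}.
\]
The Borel--Cantelli lemma along $T=2^j$ and the monotonicity of $I_T$ complete the proof.
\end{proof}

\begin{rem}
For $\theta<0$ we have $\theta_T^+\to0$. So by $(i)$ the estimator \eqref{estimator} can reproduce any consistent estimator based on the continuous record, together with its limit law. It can equally be made to converge to any given negative number, whatever the true drift is. These rules depend on $H$ and watch the path between observations, and we give no bound on the number of observations they use. Theorem~\ref{main1} shows that watching the path cannot be dispensed with.
\end{rem}

\section{Auxiliary results}\label{sec:aux}

It remains to prove \eqref{RLbound}, which says that the persistence exponent of $R$ is at least $1.01$. This exponent is nonincreasing in $H$ \cite{AD}, and Aurzada and Kilian \cite{AK} proved that it tends to infinity as $H\to0$. Their theorem gives \eqref{RLbound} for sufficiently small $H$. To reach $H=\frac14$ we compare $R$ with a time-changed fractional Brownian motion. The tools, Slepian's lemma and a Cameron--Martin shift, are used as in \cite{AD,AK,Molchan12}.

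Let $Y$ be a fractional Brownian motion with Hurst index $\frac14$, and let $c=1.35$.

\begin{lemma}\label{comparison}
For $H\le\frac14$ and $0<z<1$ we have
$\operatorname{corr}(R_1,R_z)\le\operatorname{corr}(Y_1,Y_{z^c})$.
\end{lemma}

\begin{proof}
Write $z=e^{-2y}$ and $w=\sinh y$, and denote the two correlations by $\varphi_H(y)$ and $\chi(y)$. Then
\begin{align}
\varphi_H(y)&=2Hz^{-H}\int_0^z\bigl((1-u)(z-u)\bigr)^{H-\frac12}du
=\int_0^1\bigl(1+w^2v^{-1/H}\bigr)^{-\frac12}dv,\label{phi}\\
\chi(y)&=\frac{1+z^{c/2}-\sqrt{1-z^c}}{2z^{c/4}}
=\cosh\frac{cy}2-\sqrt{\frac{\sinh cy}{2}}.\label{chi}
\end{align}
In \eqref{phi} we substituted $(1-u)(z-u)=zv^{1/H}$ and used the identity $(1+z-2u)^2=4z(w^2+v^{1/H})$. The last integrand increases with $H$, so it is enough to consider $\varphi=\varphi_{1/4}$.

\emph{Case $y\le0.6$.} Integration by parts gives
\[
a:=\int_0^\infty\bigl(1-(1+v^{-4})^{-\frac12}\bigr)dv=2\int_0^\infty\frac{v^2\,dv}{(1+v^4)^{3/2}}=\frac{\Gamma(3/4)^2}{\sqrt\pi}=0.8472\ldots
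\]
Since $1-(1+t)^{-1/2}\le t/2$,
\[
\varphi(y)=1-a\sqrt w+\int_1^\infty\bigl(1-(1+w^2v^{-4})^{-\frac12}\bigr)dv\le1+\frac{w^2}6-a\sqrt w .
\]
We compare this with \eqref{chi} term by term. The ratios $\sinh y/y$ and $\sinh(cy)/\sinh y$ are increasing, and at $y=0.6$ they are smaller than $1.07$ and $1.42$, respectively. The first bound gives
\[
1+\frac{w^2}6\le1+0.2y^2\le1+\frac{c^2y^2}8\le\cosh\frac{cy}2 .
\]
The second gives $\frac12\sinh cy\le0.71w\le a^2w$. Hence $\varphi(y)\le\chi(y)$.

\emph{Case $y\ge0.6$.} Using $1-u\ge1-z$ in the first integral of \eqref{phi}, we get
\[
e^y\varphi(y)\le\tfrac23(1-z)^{-1/4}\le\tfrac23(1-e^{-1.2})^{-1/4}<0.73 .
\]
Using $1-\sqrt{1-t}\ge t/2$ in \eqref{chi}, we get
\[
e^y\chi(y)\ge\tfrac12e^{0.325y}+\tfrac14e^{-1.025y}.
\]
The right-hand side is convex. At $y=0.6$ its value exceeds $0.74$ and its derivative exceeds $0.05$. So it exceeds $0.74$ for all $y\ge0.6$.
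\end{proof}

\begin{lemma}\label{persistence}
Inequality \eqref{RLbound} holds for every $H\le\frac14$.
\end{lemma}

\begin{proof}
We may assume that $x<1$. Put $u=x^{1/H}$ and
\[
f(t)=\sqrt{2H}\int_0^t(t-v)^{H-\frac12}\phi(v)\,dv,\qquad\phi(v)=kx\,v^{-\frac12-H}\ind_{\{v>u/2\}},
\]
where $k^{-1}=\sqrt{2H}\int_{1/2}^1(1-v)^{H-1/2}v^{-1/2-H}dv$. Restricting the integral to $[t/2,t]$ shows that $f\ge x$ on $[u,1]$. Also $\int_0^1\phi^2\,dv\le Cx^2u^{-2H}=C$. By the Cameron--Martin formula and H\"older's inequality, for every $q>1$,
\begin{equation}\label{shift}
\P\Bigl\{\max_{[0,1]}R\le x\Bigr\}\le\P\Bigl\{\max_{[u,1]}(R-f)\le0\Bigr\}
\le C_q\,\P\Bigl\{\max_{[u,1]}R\le0\Bigr\}^{1/q}.
\end{equation}
By self-similarity and Lemma~\ref{comparison}, $\operatorname{corr}(R_s,R_t)\le\operatorname{corr}(Y_{s^c},Y_{t^c})$ for all $s,t>0$. Slepian's lemma gives
\[
\P\Bigl\{\max_{[u,1]}R\le0\Bigr\}\le\P\Bigl\{\max_{[u^c,1]}Y\le0\Bigr\}.
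\]
The covariance of $Y$ is nonnegative. Hence, by Slepian's lemma again and Proposition~\ref{facts}$(ii)$ for the index $\frac14$,
\[
\P\Bigl\{\max_{[0,u^c]}Y\le u^{c/4}\Bigr\}\,\P\Bigl\{\max_{[u^c,1]}Y\le0\Bigr\}
\le\P\Bigl\{\max_{[0,1]}Y\le u^{c/4}\Bigr\}=u^{3c/4+o(1)}.
\]
The first factor is a positive constant, and $3c/4=1.0125$. Taking $q$ close to one in \eqref{shift}, we obtain the bound $Cu^{1.01}=Cx^{1.01/H}$.
\end{proof}

\section{Numerical illustration}\label{sec:num}

The simulations in \cite{KMRS} for $\theta=-3$ and $H=0.45$ give values close to $-3$, which may seem to contradict Theorem~\ref{main1}. For a fixed step $1/n$ and $T\to\infty$, the ergodic theorem shows that the estimator converges to $n(\varrho(|\theta|/n)-1)$, where $\varrho$ is the correlation function of the stationary solution with drift $-1$. The covariance of that solution at lag $t\ge0$ is $\frac14\int_\R e^{-|y|}|t+y|^{2H}dy-\frac12t^{2H}$, which gives
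\[
\varrho(t)=\cosh t-\sum_{k\ge0}\frac{t^{2H+2k}}{\Gamma(2H+2k+1)} .
\]
Table~\ref{tab} compares this limit with the averages reported in \cite[Table 4]{KMRS}. The reported values follow a curve that crosses the true parameter between $n=8$ and $n=10$ and then continues to $-\infty$.

\begin{table}[h]
\caption{$\theta=-3$, $H=0.45$.}\label{tab}
\begin{center}\small
\begin{tabular}{|l|c|c|c|c|c|c|c|}\hline
$n$ & $2$ & $4$ & $6$ & $8$ & $10$ & $100$ & $1000$\\\hline
\cite{KMRS}, $m=4$ & $-1.51$ & $-2.41$ & $-2.71$ & $-2.95$ & $-3.12$ & & \\\hline
$n(\varrho(3/n)-1)$ & $-1.67$ & $-2.37$ & $-2.73$ & $-2.96$ & $-3.12$ & $-4.39$ & $-5.57$\\\hline
\end{tabular}
\end{center}
\end{table}

\end{document}
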